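# The cost of tracking $F_2$ with AMS sketches below 8-wise independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketch of Alon, Matias, and Szegedy (AMS) estimates the second moment $F_2$ of a stream to within $\varepsilon F_2$, using $O(\varepsilon^{-2})$ counters and 4-wise independent signs. In their BPTree paper, Braverman et al. proved that on insertion-only streams this accuracy holds at all times if the signs are 8-wise independent. They also showed that 4-wise independence suffices with $O(\log\varepsilon^{-1})$ times more counters. We determine how far these two results can be improved.

Our main result concerns the fast AMS sketch with textbook hashing over a binary field: affine bucket functions, and signs read from random polynomials of degree 3, 4, 5, or 6. Over a large enough universe, the median of independent copies of this sketch needs $\Theta(\varepsilon^{-2}\log^*\varepsilon^{-1})$ counters to track $F_2$. The upper bound holds for all 4-wise independent signs.

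For a single dense sketch whose entries are $q$-wise independent, $4\le q\le7$, the number of rows needed for expected error $\varepsilon F_2$ is $\Theta(\varepsilon^{-2}\log^2\varepsilon^{-1})$ in the worst case. So the number 8 cannot be lowered. If the rows are also mutually independent, then $O(\varepsilon^{-2})$ rows of 4-wise independent signs suffice. These results answer a question of Narayanan.

## 1 Introduction

A streaming algorithm reads a list of items once and keeps a small summary of its frequency vector $f$. One of the most useful summaries is the AMS sketch [1]. It stores $\Pi f$ for a random matrix $\Pi$, and reports $\|\Pi f\|^2$ as an estimate of $F_2=\|f\|^2$. The matrix is too large to store, so its entries come from hash functions. The analysis is a variance calculation and needs only 4-wise independence.

An algorithm that monitors a stream needs the estimate to be accurate after every update. The BPTree heavy hitters algorithm [4] is an example, since it consults a running estimate of $F_2$ to decide when to restart. We say that an estimator *tracks* $F_2$ with error $\varepsilon$ if it is never off by more than $\varepsilon$ times the final value of $F_2$.

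With fully random hashing, tracking an insertion-only stream takes asymptotically no more counters than making one estimate. We show that this fails for some of the most familiar 4-wise independent hash functions. For the usual median estimator, the loss is a factor of $\Theta(\log^*\varepsilon^{-1})$.

### 1.1 Previous work

The AMS sketch has a *dense* version [1], in which each update touches every counter. It also has a *fast* version [8, 17], in which each item is hashed to one counter. Huang, Tai, and Yi [10] studied tracking with the median of fast sketches. Chaining was brought to the problem in [5].

Braverman, Chestnut, Ivkin, Nelson, Wang, and Woodruff [4, Lemma 9] proved that a dense sketch with $O(\varepsilon^{-2})$ rows has expected tracking error at most $\varepsilon$ if its entries are 8-wise independent. For independent rows of 4-wise independent signs, they obtained $O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ counters at failure probability $\delta$ [4, Appendix B]. They remark that this second argument also covers the fast sketch.

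Chou, Lei, and Nakkiran [9] showed that one fast sketch with $O(\varepsilon^{-2})$ counters tracks $F_2$. Their proof uses 8-wise independent signs and pairwise independent buckets.

Narayanan [13] constructed 3-wise independent walks of $N$ steps with expected maximum $\Omega(\sqrt N\log N)$. Thus the supremum bound for linear forms in [4, Theorem 1] needs 4-wise independence. He left open whether the AMS sketch tracks $F_2$ with independence between 4 and 7. We know of no earlier lower bound that separates tracking from one-time estimation in this range.

### 1.2 Our contributions

Theorem 1 is a lower bound for every fast sketch with pairwise independent $\mathbb F_2$-affine buckets and 4-wise independent $\mathbb F_2$-quadratic signs. The median of an odd number of independent copies needs $\Omega(\varepsilon^{-2}\log^*\varepsilon^{-1})$ counters, provided the universe is at least $2^{10}$ times the number of buckets.

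This class includes polynomial hashing over $\mathbb F_{2^w}$ with independence 4, 5, 6, or 7. By [9], the loss disappears at independence 8. The theorem also covers dense sketches produced by the 7-wise independent Reed–Muller generator.

Theorem 9 gives the matching upper bound, for dense or fast sketches with any 4-wise independent signs. The median of $O(\log^*\varepsilon^{-1}+\log\delta^{-1})$ sketches, each with $O(\varepsilon^{-2})$ counters, tracks $F_2$ with probability $1-\delta$.

We also settle the case of a single dense sketch with $b$ rows. Narayanan's question has two readings, and they have opposite answers.

- Suppose the entries are jointly $q$-wise independent, as in [4, Lemma 9], with $4\le q\le7$. Then the worst expected tracking error is $\Theta(\log b/\sqrt b)$ (Theorems 6 and 9).
- Suppose the rows are independent and each is 4-wise independent, as in [1]. Then the expected error is $O(1/\sqrt b)$ (Theorem 10). In this setting, the factor $\log\varepsilon^{-1}$ of [4, Appendix B] can be removed.

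The lower bounds concern these estimators, not all streaming algorithms. They do not affect the heavy hitters bound of [4], which uses tracking only with constant accuracy.

### 1.3 Overview of approach

Restrict an affine hash function with $b$ buckets to a subspace of $2b$ keys. More often than not, its collisions are exactly the pairs $\{x,x+a\}$ for a single vector $a$. The sketch's error is then a weighted sum of the products $\sigma(x)\sigma(x+a)$, where $\sigma$ is the sign function. If $\sigma$ is quadratic, this product is a random affine character of $x$. After laying down a uniform background, a stream can therefore make the error run through the partial sums of any Walsh series, in any order.

Rearranged Walsh series can have large partial sums. A loss of order $\sqrt{\log b}$ is classical [3, 12], and our example uses the tree ordering of Ul'yanov and Olevskii (see [15]). It gives each sketch a short burst of large error at a random time.

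A median ignores bursts that occur at different times, so we nest the construction. Wherever the first sketch might have its burst, we insert a smaller copy that gives the second sketch a burst, and so on. Each level costs one exponential in size, which leaves room for $\Omega(\log^*b)$ levels.

The upper bound splits the scales of a chaining argument into $\log^*b$ bands. In every band but the first, two sketches are unlikely to have bursts at the same time. So each of these bands typically costs the median at most one vote.

## 2 Preliminaries

All streams are insertion-only. A stream of length $m$ has frequency vectors $0=f^{(0)},\dots,f^{(m)}=f$. We put $F_2^{(t)}=\|f^{(t)}\|^2$ and $F_2=F_2^{(m)}$, where $\|\cdot\|$ is the Euclidean norm. For a sketching matrix $\Pi$ with $b\ge2$ rows, let
$$Q(t)=\frac{\|\Pi f^{(t)}\|^2-F_2^{(t)}}{F_2}.$$
The *tracking error* is $\max_t|Q(t)|$. For the median of $r$ independent sketches, it is $\max_t|\operatorname{median}_jQ_j(t)|$. We always take $r=2s-1$ odd.

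Logarithms have base 2, and $\log^{(s)}$ is the $s$-fold iterate. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*b$ is the least $i$ with $\mathrm{tow}(i)\ge b$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The term "$q$-wise independent" includes uniform marginals.

**Sketches.** A *dense sketch* is $\Pi=Z/\sqrt b$, where $Z\in\{\pm1\}^{b\times n}$ has 4-wise independent entries. In a *fast sketch*, column $x$ is $\sigma(x)e_{h(x)}$. Here the bucket function $h$ is pairwise independent, the sign function $\sigma$ is 4-wise independent, and the two are drawn independently.

In both cases the columns are unit vectors. Their inner products $\Gamma_{xy}$, for $x\ne y$, satisfy
$$\mathbb E\,\Gamma_{xy}=0,\qquad \mathbb E\,\Gamma_{xy}^2=1/b,\qquad \mathbb E\,\Gamma_{xy}\Gamma_{x'y'}=0\ \text{ if }\{x,y\}\ne\{x',y'\}.\tag{1}$$

**Binary sketches.** Let $b=2^d$, and let the universe be $\mathbb F_2^w$. We call a fast sketch *binary* if $h:\mathbb F_2^w\to\mathbb F_2^d$ is always affine and $\sigma=(-1)^g$ for a polynomial $g:\mathbb F_2^w\to\mathbb F_2$ that always has degree at most 2.

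Standard constructions have this form. The bucket function may be a uniformly random affine map [7], or $d$ bits of $a_1x+a_0$ computed in $\mathbb F_{2^w}$. The sign may be one bit of a uniformly random polynomial $\sum_{j<q}a_jx^j$ over $\mathbb F_{2^w}$, which is $q$-wise independent. For $4\le q\le7$ this sign is quadratic, because $x\mapsto x^{2^i}$ is $\mathbb F_2$-linear and each $j\le6$ has at most two ones in binary. The 4-wise independent BCH generator [2] is quadratic for the same reason.

The Reed–Muller generator (see [16]) gives the 7-wise independent matrix $Z_{u,x}=(-1)^{g(u,x)}$, where $g$ is a uniformly random polynomial of degree at most 2 on $\mathbb F_2^d\times\mathbb F_2^w$. Write $g(u,x)=g_1(u)+\langle u,Ax\rangle+g_2(x)$ with $g_1(0)=0$. The three parts are independent and uniform. Averaging over $u$ gives
$$\Gamma_{xy}=(-1)^{g_2(x)+g_2(y)}\,\mathbf 1(Ax=Ay).$$
So this dense sketch produces exactly the estimates of a binary sketch.

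**Walsh lists.** An *affine character* is a function $\chi(x)=\pm(-1)^{\langle y,x\rangle}$. Its sum over a coset of a subspace is zero unless it is constant on that subspace.

A *Walsh list* of dimension $k$ is a sequence $(c_1,x_1),\dots,(c_M,x_M)$ of nonzero coefficients $c_i$ and distinct vectors $x_i\in\mathbb F_2^k$. Its partial sums are
$$S_j(\chi)=\sum_{i\le j}c_i\chi(x_i).$$

## 3 Hard streams and analysis

The main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every binary sketch with $b=2^d\ge2$ buckets and universe $\mathbb F_2^w$, where $w\ge d+10$. Consider the median of $r=2s-1$ independent copies.*

*(a) If $\log^{(s)}b\ge Cs^2$, there is a stream of length $\mathrm{poly}(b)$ on which, with probability at least $0.55$, the tracking error is*
$$\gtrsim\sqrt{\frac{\log^{(s)}b}{sb}}.$$

*(b) If, on every stream, the tracking error is at most $\varepsilon$ with probability at least $1/2$, then $rb\gtrsim\varepsilon^{-2}\log^*\varepsilon^{-1}$.*

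Section 3.1 turns Walsh lists into streams. Sections 3.2 and 3.3 construct the list, and Section 3.4 finishes the proof. Section 3.5 treats a single dense sketch.

### 3.1 Turning a Walsh list into a stream

Fix a subspace $U$ of dimension $d+1$, and let $K=\{a\in U:h(a)=h(0)\}$. This is a nonzero subspace. For $a\in K$, put $\chi_a(x)=\sigma(x)\sigma(x+a)$. Since $\sigma$ is quadratic, $\chi_a$ is an affine character.

**Lemma 2.** *Let $f=\alpha\mathbf 1_U+z$, where $z$ is supported on $U$ and no two points of its support share a bucket. Then*
$$\|\Pi f\|^2-\|f\|^2=\sum_{a\in K\setminus\{0\}}\Big(\alpha^2\sum_{x\in U}\chi_a(x)+2\alpha\sum_{x\in U}z_x\chi_a(x)\Big).$$

*Proof.* The left side equals $\sum_{a\in K\setminus\{0\}}\sum_{x\in U}f_xf_{x+a}\chi_a(x)$. Expand it, using $z_xz_{x+a}=0$ and $\chi_a(x+a)=\chi_a(x)$. ∎

**Lemma 3.** *Fix a binary sketch with $b$ sufficiently large and $w\ge d+10$. Fix a Walsh list of dimension $k\le d/2$ with integer coefficients $|c_i|\le b$. There are a stream of length $\mathrm{poly}(b)$, times $t_0,\dots,t_M$, a number $\beta\gtrsim1/(\sqrt b\,\|c\|)$, and an event $\mathcal G$ of probability at least $0.56$ on which*
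$$Q(t_j)=\beta S_j(\chi)\quad\text{for all }j.$$
*Conditionally on $\mathcal G$, the function $\chi$ is a uniformly random affine character of $\mathbb F_2^k$.*

*Proof.* We first choose $U$. By pairwise independence, the kernel of the linear part of $h$ has expected size less than $2^{w-d}+1$. Its size is always at least $2^{w-d}$, and is at least twice that when $h$ is not onto. So $h$ is onto with probability at least $1-2^{-10}$.

Under a surjective linear map, the images of $d+1$ independent uniform vectors span $\mathbb F_2^d$ with probability $\prod_{i=2}^{d+1}(1-2^{-i})>0.577$. By averaging, and enlarging the span if necessary, we can fix $U$ of dimension $d+1$ such that $h|_U$ is onto with probability at least $0.57$. When it is onto, $K=\{0,a\}$ for some $a\neq0$.

Fix a subspace $E=V\oplus W$ of $U$ with $\dim V=k$ and $\dim W=7$. Identify $V$ with $\mathbb F_2^k$. For large $b$,
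$$\Pr(K\cap E\ne\{0\})\le|E|/b\le0.001.$$

Condition on any $h$ with $K=\{0,a\}$ and $a\notin E$. For $x\in E$, the value $\chi_a(x)$ is a product of the signs of two distinct keys. For nonzero $x\in E$, the value $\chi_a(x)\chi_a(0)$ is a product of the signs of four distinct keys. All these products have mean zero. Their means are precisely the nontrivial Fourier coefficients of the law of $\chi_a|_E$ on the group of affine characters of $E$. Hence that law is uniform.

Let $\mathcal G$ be the event that $K=\{0,a\}$, that $a\notin E$, and that $\chi_a$ is not constant on $W$. Then $\Pr(\mathcal G)\ge0.569(1-2^{-7})>0.56$. Given $\mathcal G$, the restriction $\chi=\chi_a|_V$ is uniform.

Now put $\alpha=\lceil\|c\|\rceil$ and $\Lambda=\lceil\sqrt b\rceil$. The stream begins with $\alpha$ copies of every key in $U$, ending at time $t_0$. It continues with one step for each $i=1,\dots,M$, ending at time $t_i$.

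- If $c_i>0$, insert $\Lambda c_i$ copies of $x_i$.
- If $c_i<0$, insert $\Lambda|c_i|$ copies of $x_i+y$ for every $y\in W\setminus\{0\}$.

On $\mathcal G$ we have $\sum_{x\in U}\chi_a(x)=0$ and $\sum_{y\in W\setminus\{0\}}\chi_a(x_i+y)=-\chi_a(x_i)$. Also, no two keys of $E$ share a bucket. Lemma 2 gives $Q(t_j)=\beta S_j(\chi)$ with $\beta=2\alpha\Lambda/F_2$. Finally,
$$\|f\|\le\alpha\sqrt{2b}+\Lambda\sqrt{127}\,\|c\|\lesssim\sqrt b\,\|c\|,$$
which gives the bound on $\beta$. ∎

### 3.2 Misleading a single sketch

We allow a list to contain empty placeholders, called *slots*. The partial sum at a slot is the sum of the terms before it.

**Lemma 4.** *For every $L\ge1$ there is a Walsh list of dimension $4L$, called a block of depth $L$, with the following properties.*

1. *Its vectors are nonzero, its coefficients have the form $\pm2^{-\ell}$ with $0\le\ell<L$, and $\|c\|^2=2L$.*
2. *It has $2^{L+1}$ slots. For a uniform affine character $\chi$, one can select a slot, as a function of $\chi$, whose partial sum is at least $L/4$ with probability at least $1-20/L$.*

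*Proof.* View the binary strings of length at most $L$ as the nodes of a tree. Write $v|j$ for the prefix of $v$ of length $j$. To a node $v$ of length $\ell<L$, assign
$$x_v=(e_{\ell+1},\tau(v))\in\mathbb F_2^L\times\mathbb F_2^L,\qquad \tau(v)=(v_\ell,v_{\ell-1},\dots,v_1,0,\dots,0).$$

Let $\psi=\chi(0)\chi$ be the linear part of $\chi$. It defines a path from the root: from $v$, go to $v0$ if $\psi(x_v)=1$, and to $v1$ otherwise. The vectors along any branch are linearly independent, so the path ends at a uniform leaf. Define
$$H_v=\psi(x_v)\prod_{j=0}^{\ell-1}\frac{1+(-1)^{v_{j+1}}\psi(x_{v|j})}{2}.$$
This equals $\psi(x_v)$ if the path visits $v$, and zero otherwise.

Expanding the product gives $2^\ell$ terms
$$\pm2^{-\ell}\,\psi\Big(x_v+\sum_{j\in J}x_{v|j}\Big),\qquad J\subseteq\{0,\dots,\ell-1\}.$$
These vectors are nonzero, and they are distinct over all pairs $(v,J)$. Indeed, the first half of such a vector determines $\ell$ and $J$. The second half is $(I+\sum_{j\in J}T^{\ell-j})\tau(v)$, where $T$ is the left shift. This matrix is unipotent, so it is invertible and $v$ is determined too. The squares of the coefficients sum to $\sum_{\ell<L}2^\ell\cdot2^\ell\cdot4^{-\ell}=L$.

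Order the terms recursively. At a node $v$, list the subtree of $v1$, then the terms of $H_v$, then the subtree of $v0$. Each leaf is a slot.

A visited node precedes the path's leaf exactly when $H_v=1$. So the partial sum at that leaf, evaluated at $\psi$, is the number $Y$ of visited nodes with $H_v=1$. It has distribution $\mathrm{Bin}(L,1/2)$. The sum of the whole list is $2Y-L$.

The block consists of this list followed by its negative on $2L$ new coordinates. Let $Y'$ be the independent copy of $Y$ belonging to the second half. If $\chi(0)=1$, select the path's leaf in the first half, where the partial sum at $\chi$ is $Y$. If $\chi(0)=-1$, select the path's leaf in the second half, where it is $L-2Y+Y'$. In either case the mean is $L/2$ and the variance is at most $5L/4$. Chebyshev's inequality completes the proof. ∎

### 3.3 Misleading many sketches at once

**Lemma 5.** *Suppose $\log^{(s)}b\ge Cs^2$ for a sufficiently large absolute constant $C$. There is a Walsh list of dimension at most $\frac12\log b$, with integer coefficients $|c_i|\le b$, that has the following property. For independent uniform affine characters $\chi_1,\dots,\chi_s$, with probability at least $0.99$ there is an index $j$ such that*
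$$\min_{i\le s}S_j(\chi_i)\gtrsim\|c\|\sqrt{\frac{\log^{(s)}b}{s}}.$$

*Proof.* Put $\rho=\lfloor\log^{(s)}b/16\rfloor$. Define
$$N_1=1,\qquad L_i=\rho N_i,\qquad N_{i+1}=2^{L_i+1}N_i.$$

The list has $s$ levels. Level $i$ consists of $N_i$ blocks of depth $L_i$, with their coefficients divided by $N_i$. Every block has its own coordinates. For $i<s$, each slot of a level-$i$ block is filled with one level-$(i+1)$ block. All vectors in the resulting list are distinct, and
$$\|c\|^2=\sum_{i=1}^sN_i\cdot\frac{2L_i}{N_i^2}=2s\rho.$$

Let $\mathcal B_1$ be the top block. For $i=1,\dots,s$, apply the rule of Lemma 4 to $\chi_i$ to select a slot of $\mathcal B_i$. If $i<s$, let $\mathcal B_{i+1}$ be the block in that slot. Let $j$ be the number of terms before the last selected slot.

Fix $i$. The choice of $\mathcal B_i$ is independent of $\chi_i$. So, except with probability $20/\rho$, the terms of $\mathcal B_i$ itself contribute at least $L_i/(4N_i)=\rho/4$ to $S_j(\chi_i)$.

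To bound the remaining terms, condition on the other $s-1$ characters, on $\chi_i(0)$, and on the restriction of $\chi_i$ to the coordinates of $\mathcal B_i$. This determines $j$. The linear part of $\chi_i$ is still uniform on all other coordinates. Hence the remaining terms are orthogonal, and their sum has second moment at most $2s\rho$. Its absolute value exceeds $\rho/8$ with probability at most $128s/\rho$.

Take a union bound over $i$. With probability at least $1-148s^2/\rho\ge0.99$, every $i$ satisfies
$$S_j(\chi_i)\ge\frac\rho8=\|c\|\sqrt{\frac{\rho}{128s}}.$$

It remains to check the size. Let $y_i=16\rho N_i^2$. Then $y_1\le\log^{(s)}b$, and
$$y_{i+1}=y_i\,2^{2\rho N_i+2}\le y_i\,2^{y_i/2}\le2^{y_i}.$$
Thus $y_s\le\log b$ and $N_{s+1}\le b$. The dimension is
$$\sum_{i\le s}4L_iN_i\le8\rho N_s^2\le\tfrac12\log b.$$
Multiplying all coefficients by $N_{s+1}$ makes them integers of absolute value at most $b$. This scaling preserves the conclusion. ∎

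### 3.4 Proof of Theorem 1

*(a)* Apply Lemma 3 to the list of Lemma 5. Taking $C$ large ensures that $b$ is large enough.

The event $\mathcal G$ occurs independently for each copy, with probability at least $0.56$. A majority of an odd number of such trials succeeds with probability at least $0.56$. Condition on the set of successful copies, and suppose it has at least $s$ members.

The characters of the first $s$ members are independent and uniform. By Lemma 5, with probability at least $0.99$ there is a time when all $s$ of them have
$$Q\gtrsim\sqrt{\frac{\log^{(s)}b}{sb}}.$$
The median is then at least as large. Finally, $0.56\cdot0.99>0.55$.

*(b)* We first show that $b\gtrsim\varepsilon^{-2}$, whatever $r$ is. Let $\Lambda=2^{\lfloor d/2\rfloor}$. Insert every key of a $(d+1)$-dimensional subspace $U$ once, and then insert the key $0$ another $\Lambda$ times. Then $F_2=2b+2\Lambda+\Lambda^2\le4b$.

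In Lemma 2, each sum $\sum_{x\in U}\chi_a(x)$ is $0$ or $\pm2b$, and so is a multiple of $4\Lambda$. The number of nonzero $a\in K$ is odd. Therefore $\|\Pi f\|^2-F_2$ is an odd multiple of $2\Lambda$.

Every copy thus has $|Q(m)|\ge\Lambda/(2b)\ge1/(3\sqrt b)$. The median is one of these values, so $b\ge1/(9\varepsilon^2)$.

We may assume that $\varepsilon$ is small. Then $b$ is large and $b\ge\varepsilon^{-1}$. If $s\ge\frac12\log^*b$, the claim follows. Otherwise,
$$\log^{(s)}b>\mathrm{tow}(\log^*b-s-1)\ge C(\log^*b)^2.$$
Part (a) then applies, and gives $sb\gtrsim\varepsilon^{-2}\log^{(s)}b\gtrsim\varepsilon^{-2}\log^*\varepsilon^{-1}$. ∎

### 3.5 The sharp bound for one dense sketch

Taking $s=1$ and the Reed–Muller generator already shows that 8 cannot be replaced by 7 in [4, Lemma 9]. A different distribution gives the largest possible error.

**Theorem 6.** *For every $b\ge2$ there are a dense sketch with $b$ rows and 7-wise independent entries, and a stream, such that*
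$$\mathbb E\max_t|Q(t)|\gtrsim\frac{\log b}{\sqrt b}.$$

We use two published results.

**(N)** (Narayanan [13].) For every large power of four $N$, there are pairwise independent uniform signs $\xi_1,\dots,\xi_N$ with $\mathbb E\max_t|\xi_1+\dots+\xi_t|\gtrsim\sqrt N\log N$. Multiplying them all by one independent uniform sign makes them 3-wise independent.

**(OZ)** (O'Donnell and Zhao [14, proof of Theorem 1.1].) Let $\varphi$ be a distribution of sign vectors $z$, and put
$$\omega=e^q\Big(\sum_{1\le|S|\le q}\big(\mathbb E_\varphi\textstyle\prod_{i\in S}z_i\big)^2\Big)^{1/2}.$$
There is a distribution $\varphi'$ such that $(\varphi+\omega\varphi')/(1+\omega)$ is $q$-wise independent.

*Proof of Theorem 6.* For bounded $b$, use fully independent signs and two distinct items. So assume that $b$ is large. Let $N$ be a power of four with $b^{1/8}/4<N\le b^{1/8}$, and take 3-wise independent signs $\xi$ from (N).

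Let $b'$ be the largest odd integer at most $b$. For $y\in\{\pm1\}^b$, let $\mu(y)$ be the majority of the first $b'$ coordinates. Given $\xi$, choose $Y_1,\dots,Y_N\in\{\pm1\}^b$ independently, with $Y_j$ uniform subject to $\mu(Y_j)=\xi_j$. The conditional density of $Y_j$ is $1+\xi_j\mu$. In terms of the Fourier coefficients of $\mu$,
$$\mathbb E\Big[\prod_{a\in A}Y_{j,a}\,\Big|\,\xi\Big]=\xi_j\,\widehat\mu(A)\qquad(A\ne\emptyset).\tag{2}$$

Choose a column $Z_0$ uniformly and independently. For $j\ge1$, let $Z_j$ be the entrywise product of $Z_0$ and $Y_j$. Call the law of this matrix $\varphi$.

*The law $\varphi$ is close to 7-wise independent.* Consider the product of a nonempty set $S$ of at most seven entries. Averaging over $Z_0$ shows that its mean is zero unless $S$ has an even number of entries in each row. Such a set meets at most three rows, so there are $O(b^3N^7)$ of them.

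For one of these sets, let $S_j$ be the set of rows it uses in column $j$. Let $J=\{j\ge1:S_j\ne\emptyset\}$, which is nonempty. By (2), the mean of the product is
$$\mathbb E\Big[\prod_{j\in J}\xi_j\Big]\prod_{j\in J}\widehat\mu(S_j).$$
This vanishes if $|J|\le3$. Symmetry and Parseval's identity give $|\widehat\mu(A)|\le1/\sqrt{b'}$ for $1\le|A|\le7$. So the mean is $O(b^{-2})$ if $|J|\ge4$.

Therefore $\omega^2=O(N^7/b)$ for $q=7$, and $\omega\le1$ for large $b$. By (OZ), some 7-wise independent mixture gives weight at least $1/2$ to $\varphi$. It suffices to bound the expected error under $\varphi$.

*The error under $\varphi$ is large.* Insert item $0$ a total of $\sqrt N$ times, and then insert $1,\dots,N$ once each. Then $F_2=2N$. Just after item $t$,
$$bN\,Q=\sqrt N\sum_{j=1}^t\langle\mathbf 1,Y_j\rangle+\sum_{1\le i<j\le t}\langle Y_i,Y_j\rangle.$$

By (2), $\mathbb E[\langle\mathbf 1,Y_j\rangle\mid\xi]=\kappa\xi_j$. Here $\kappa\gtrsim\sqrt b$ is the expected absolute value of a sum of $b'$ independent signs. For $i\ne j$,
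$$\big|\mathbb E[\langle Y_i,Y_j\rangle\mid\xi]\big|=\sum_a\widehat\mu(\{a\})^2\le1.$$
Conditional Jensen's inequality and (N) now give
$$\mathbb E\max_t|Q(t)|\ge\frac{\kappa}{b\sqrt N}\,\mathbb E\max_t|\xi_1+\dots+\xi_t|-\frac Nb\gtrsim\frac{\log b}{\sqrt b}.\qquad∎$$

## 4 Matching upper bounds

### 4.1 Two chaining estimates

Put $v_t=f^{(t)}/\|f\|$ and $G(t)=\|v_t\|^2$. Since the stream has no deletions,
$$\|v_t-v_u\|^2\le G(t)-G(u)\qquad(u\le t).$$

Partition $[0,1]$ into $2^\ell$ half-open dyadic intervals, with the last one closed. Their nonempty preimages under $G$ are the *cells of level $\ell$*. Let $\pi_\ell t$ be the first time in the level-$\ell$ cell of $t$.

Then $\pi_0t=0$, and $\pi_\ell t=t$ for large $\ell$. Also $G(t)-G(\pi_\ell t)\le2^{-\ell}$. The pair $(\pi_{\ell-1}t,\pi_\ell t)$ depends only on the level-$\ell$ cell of $t$.

The first estimate is a vector version of a standard argument [11, 4, 13].

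**Lemma 7.** *Let $A$ be a random matrix with $\mathbb E\|Ax\|^4\le3\|x\|^4$ for all $x$. Put $D_\ell=\max_t\|A(v_{\pi_\ell t}-v_{\pi_{\ell-1}t})\|$. Then $\|D_\ell\|_{L^4}\le2\cdot2^{-\ell/4}$ for $\ell\ge1$. For $\ell\ge0$,*
$$\Big\|\max_t\|A(v_t-v_{\pi_\ell t})\|\Big\|_{L^4}\le11\cdot2^{-\ell/4}.$$

*Proof.* Summing over cells gives $\mathbb ED_\ell^4\le2^\ell\cdot3\cdot4^{1-\ell}=12\cdot2^{-\ell}$. For the second claim, add the resulting bounds over all levels above $\ell$. ∎

By (1), every dense or fast sketch satisfies the hypothesis, since $\mathbb E\|\Pi x\|^4\le(1+2/b)\|x\|^4$. So does a single row of 4-wise independent signs.

The next lemma combines this with the classical Rademacher–Menshov argument.

**Lemma 8.** *For a dense or fast sketch, let $X=\sqrt b\,Q$.*

*(a) For every cell $I$ of level $k$ and every $\ell>k$,*
$$\Big\|\max_{t\in I}|X(\pi_\ell t)-X(\pi_kt)|\Big\|_{L^2}\le3\ell\,2^{-k/2}.$$

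*(b) For every $\ell\ge2\log b$,*
$$\Big\|\max_t|X(t)-X(\pi_\ell t)|\Big\|_{L^2}\le243.$$

*Proof.* (a) For $u\le t$, equation (1) and the monotonicity of the coordinates give
$$\begin{aligned}\mathbb E(X(t)-X(u))^2&=2\sum_{x\ne y}(v_{t,x}v_{t,y}-v_{u,x}v_{u,y})^2\\&\le2\big(G(t)^2-G(u)^2\big)\le4\big(G(t)-G(u)\big).\end{aligned}$$
The cell $I$ contains at most $2^{j-k}$ cells of level $j$. Hence $\max_{t\in I}|X(\pi_jt)-X(\pi_{j-1}t)|$ has second moment at most $8\cdot2^{-k}$. Add the $L^2$ norms over $k<j\le\ell$.

(b) We have
$$|Q(t)-Q(\pi_\ell t)|\le2^{-\ell}+2\max_u\|\Pi v_u\|\cdot\|\Pi(v_t-v_{\pi_\ell t})\|.$$
By Cauchy–Schwarz and Lemma 7, the maximum over $t$ has $L^2$ norm at most $243\cdot2^{-\ell/4}\le243/\sqrt b$. ∎

### 4.2 Tracking with arbitrary 4-wise independent signs

**Theorem 9.** *Consider dense or fast sketches with $b\ge2$ counters each, on any fixed stream.*

*(a) One sketch has expected tracking error $O(\log b/\sqrt b)$.*

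*(b) If $s\ge2\log^*b$, the median of $2s-1$ independent sketches has tracking error $O(1/\sqrt b)$ with probability at least $1-2^{-s}$.*

*Proof.* Part (a) is Lemma 8 with $k=0$ and $\ell=\lceil2\log b\rceil$.

For (b), put $B=\log^*b$. Let $\ell_0=0$, $\ell_1=64$, and $\ell_{i+1}=2^{\ell_i/8}$ for $i\ge1$. These are integers, and induction gives $\ell_i\ge64\,\mathrm{tow}(i-1)\ge64i$. In particular, $\ell_B\ge2\log b$. There are at most $n_i=2^{\ell_{i-1}}$ cells of level $\ell_{i-1}$.

Let $\lambda$ be a large constant. A sketch *fails in band 1*, on the single cell of level 0, if
$$\max_t|X(\pi_{\ell_1}t)|+\max_t|X(t)-X(\pi_{\ell_B}t)|>\lambda/2.$$
For $2\le i\le B$, it *fails in band $i$* on a cell $I$ of level $\ell_{i-1}$ if
$$\max_{t\in I}|X(\pi_{\ell_i}t)-X(\pi_{\ell_{i-1}}t)|>2^{-i}\lambda.$$
If $|X(t)|>\lambda$, then the sketch fails in some band on a cell containing $t$.

By Lemma 8 and Markov's inequality, the probability of failing in band $i$ on a given cell is at most $p_i$, where
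$$p_1=\frac{10^6}{\lambda^2},\qquad p_i=\frac{9\cdot4^i\,\ell_i^2}{n_i\lambda^2}\quad(i\ge2).$$
Since $n_1=1$ and $\ell_i^2=n_i^{1/4}$ for $i\ge2$,
$$\theta:=\sum_{i=1}^B\sqrt{n_i}\,p_i\le\lambda^{-2}\Big(10^6+9\sum_{i\ge2}4^i2^{-16(i-1)}\Big).$$
Choose $\lambda$ so that $\theta\le1/64$.

Suppose the median of the $X_j(t)$ exceeds $\lambda$ in absolute value at some time $t$. Then at least $s$ sketches have $|X_j(t)|>\lambda$. Assign each of them to one band in which it fails on the cell of $t$. Discard any sketch that is alone in a band $i\ge2$. At most $B-1\le s/2$ sketches are discarded.

What remains is a family of disjoint sets $J_1,\dots,J_B$ of sketches, of total size $k\ge s/2$. For $i\ge2$, we have $|J_i|\ne1$. For each $i$, all sketches of $J_i$ fail in band $i$ on a common cell.

The sketches are independent, so a fixed family has this last property with probability at most
$$\prod_{i:J_i\ne\emptyset}n_i\,p_i^{|J_i|}\le\prod_i\big(\sqrt{n_i}\,p_i\big)^{|J_i|}.$$
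Summing over families bounds the total probability by
$$\sum_{k\ge s/2}\binom{2s-1}{k}\theta^k\le4^s\theta^{s/2}\le2^{-s}.\qquad∎$$

Take $b=\Theta(\varepsilon^{-2})$ and $s=\Theta(\log^*\varepsilon^{-1}+\log\delta^{-1})$ to obtain the tracker announced in Section 1.2. For constant $\delta$, it matches Theorem 1(b).

Likewise, Theorems 6 and 9(a) determine the cost of a single dense sketch. For $4\le q\le7$, guaranteeing expected error $\varepsilon$ for every $q$-wise independent matrix takes $\Theta(\varepsilon^{-2}\log^2\varepsilon^{-1})$ rows.

### 4.3 Tracking with independent rows

The dense sketches in our lower bounds have dependent rows. A standard symmetrization argument shows that this is unavoidable.

**Theorem 10.** *If the rows of a dense sketch are mutually independent and each is 4-wise independent, then on every stream*
$$\mathbb E\max_t|Q(t)|\lesssim1/\sqrt b.$$

*Proof.* Let $R_a(t)$ be the inner product of row $a$ of $Z$ with $v_t$. Then $Q(t)=\frac1b\sum_a\big(R_a(t)^2-\mathbb ER_a(t)^2\big)$. With new independent uniform signs $\eta_a$, symmetrization gives
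$$\begin{aligned}\mathbb E\max_t|Q(t)|&\le\frac2b\,\mathbb E\max_t\Big|\sum_a\eta_aR_a(t)^2\Big|\\&\le\frac2b\sum_{\ell\ge1}\mathbb E\max_t\Big|\sum_a\eta_a\big(R_a(\pi_\ell t)^2-R_a(\pi_{\ell-1}t)^2\big)\Big|.\end{aligned}$$

Put $M_a=\max_t|R_a(t)|$, and let $D_{a,\ell}$ be the quantity $D_\ell$ of Lemma 7 for row $a$. Condition on $Z$. The $\ell$th maximum ranges over at most $2^\ell$ Rademacher sums, and in each of them the coefficient of $\eta_a$ is at most $2M_aD_{a,\ell}$ in absolute value. By the subgaussian maximal inequality, its conditional expectation is
$$\lesssim\sqrt\ell\,\Big(\sum_aM_a^2D_{a,\ell}^2\Big)^{1/2}.$$

Lemma 7 and Cauchy–Schwarz give $\mathbb EM_a^2D_{a,\ell}^2\lesssim2^{-\ell/2}$. Therefore
$$\mathbb E\max_t|Q(t)|\lesssim\frac1{\sqrt b}\sum_{\ell\ge1}\sqrt\ell\,2^{-\ell/4}\lesssim\frac1{\sqrt b}.\qquad∎$$

By Markov's inequality and a Chernoff bound, the median of $O(\log\delta^{-1})$ such sketches tracks $F_2$ with error $\varepsilon$ and failure probability $\delta$. It uses $O(\varepsilon^{-2}\log\delta^{-1})$ counters in all.

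## 5 Conclusion

The 8-wise independence in the tracking lemma of [4] is optimal when joint independence of the entries is the only assumption. The factor $\log\varepsilon^{-1}$ in the 4-wise analysis of [4] is not optimal. It disappears for dense sketches with independent rows. For fast sketches it drops to $\log^*\varepsilon^{-1}$, and standard hashing over binary fields shows that the median estimator can do no better.

Theorem 1 uses characteristic two in an essential way. It says nothing about polynomial hashing modulo a large prime, which the experiments of [4] use, although Theorem 9 applies to any hashing that satisfies (1). For a single binary sketch, our bounds place the worst-case error between $\sqrt{\log b/b}$ and $\log b/\sqrt b$, up to constants. We do not close that gap here.
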